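\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algpseudocode,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\cS{\mathcal{S}} \def\cA{\mathcal{A}} \def\cC{\mathcal{C}}
\def\cG{\mathcal{G}} \def\cB{\mathcal{B}} \def\cK{\mathcal{K}}
\def\cL{\mathcal{L}} \def\cE{\mathcal{E}} \def\cO{\mathcal{O}}
\def\tO{\tilde{\mathcal{O}}} \def\E{\mathbf{E}} \def\bP{\mathbf{P}}
\def\be{\mathbf{1}} \def\KL{D_{KL}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Var}{Var}

\title{Sublinear Run Time for Ergodic Markov Decision Problems:\\ Tight Bounds over All Row-Wise Data Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an average-reward Markov decision process (MDP) that is given explicitly, with $S$ states and $A$ actions. Suppose that every policy mixes in $t$ steps and has a stationary distribution within a factor $\sqrt\tau$ of uniform. Wang (2017) showed that binary trees of transition probabilities allow an $\epsilon$-optimal policy to be found in time $\tO((\tau t)^2SA/\epsilon^2)$. We determine how far this can be improved. Let each row of transition probabilities be preprocessed in an arbitrary way, at no cost. We show that the number of memory words that must then be read is
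$$\tilde\Theta\left(SA\cdot\min\left\{S,\ \frac{\eta t}{\epsilon^2},\ \frac{(\eta t)^2}{\epsilon^2}\right\}\right),\qquad \eta=1-\frac1\tau,$$
whenever $\epsilon$ is at most a small constant times $\eta$. The problem is trivial for $\epsilon\ge\eta$. Throughout the first range the sample complexity is $\tilde\Theta(SAt/\epsilon^2)$, so the two complexities separate as $\tau$ approaches $1$. For discounted MDP, our construction raises the run-time lower bound of Chen and Wang from $SA/((1-\gamma)\epsilon)$ to $\tilde\Omega(SA\min\{S,(1-\gamma)^{-3}\epsilon^{-2}\})$.
\end{abstract}

\noindent{\bf Keywords:} Markov decision process, run-time lower bound, sample complexity, data structure, communication complexity, mixing time

\section{Introduction}

Consider a planner who has a complete description of a Markov decision process but no time to read it. The process has a state space $\cS$ of size $S$ and an action space $\cA$ of size $A$. Action $a$ takes state $i$ to state $j$ with probability $p_{ij}(a)$ and earns $r_{ij}(a)\in[0,1]$. The planner wants a stationary policy $\pi$ that is {\it $\epsilon$-optimal}, meaning that its long-run average reward $\bar v^\pi$ is within $\epsilon$ of the optimum $\bar v^*$. The input has $S^2A$ entries.

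Wang \cite{wang} showed that most of these entries can be ignored. Her Primal-Dual $\pi$ Learning method uses $\tO((\tau t)^2SA/\epsilon^2)$ sampled transitions, where $t$ bounds the mixing times and $\tau$ bounds the spread of the stationary distributions.\footnote{Tildes hide polylogarithmic factors of $S,A,t,1/\epsilon$.} If each row $p_{i\cdot}(a)$ is stored in a binary tree, the run time is of the same order. That paper points out this coincidence, and it closes by asking what roles $\tau$ and $t$ really play.

The sample complexity under a mixing assumption is now known to be $\tilde\Theta(SAt/\epsilon^2)$ \cite{js21,wbg,zc}. However, a lower bound on samples says nothing about an explicit input. The usual hard instances hide a small change in one probability, which takes many samples to detect and one memory access to read. A row may also be stored in a form much richer than a sampling tree.

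In this paper we prove a lower bound that holds for {\it every} way of storing the rows, provided that each row is encoded separately. Some proviso is necessary, because an encoder that sees the whole input can store an optimal policy. Define
\begin{equation}\label{eq-gamma}
\eta=1-\frac1\tau,\qquad \Gamma=\min\{\eta t,\ (\eta t)^2\}.
\end{equation}
For $\epsilon\le c\eta$, where $c$ is an absolute constant, our results are as follows.
\begin{enumerate}
\item With any such data structure, any algorithm must read $\Omega(SA\min\{S,\Gamma/\epsilon^2\})$ bits (Theorem \ref{thm-lower}). In particular, for every fixed $\tau>1$, no such data structure improves on plain sampling by more than logarithmic factors in the sublinear range. That range ends at $t/\epsilon^2\approx S$.
\item For $\tau\le2$, binary trees augmented with short linear sketches allow run time $\tO(SA\Gamma/\epsilon^2)$ (Theorem \ref{thm-upper}). Together with known results for $\tau>2$, this shows that the lower bound is tight in all five parameters (Theorem \ref{thm-overall}).
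\item With samples alone, $\Omega(SAt/\epsilon^2)$ transitions are needed, even for $\tau=1+\cO(\epsilon)$ (Theorem \ref{thm-sample}).
\end{enumerate}
So the factor $(\tau t)^2$ in \cite{wang} becomes $t$ for the learning problem and $\Gamma$ for the computational problem. The difference can be large. If $t$ and $\eta/\epsilon$ are constants, learning takes $\Omega(SA/\epsilon^2)$ samples, while computation takes time $\tO(SA)$.

\paragraph{Outline} Section 2 reviews earlier bounds and the techniques that we borrow. Section 3 fixes the assumptions and the model of computation. Section 4 builds the hard instances and proves the lower bounds. Section 5 gives the matching algorithm, and Section 6 concludes. Two lemmas are proved in the appendices.

\paragraph{Notations} We write $\be$ for the all-ones vector, $u_\cK$ for the uniform distribution on a set $\cK$, and $\avg(x)=\frac1S\sum_ix_i$. For a distribution $\nu$ we let $\|x\|_{1,\nu}=\sum_i\nu_i|x_i|$ and $\|x\|_{2,\nu}^2=\sum_i\nu_ix_i^2$. The Kullback-Leibler divergence $\KL$ and the mutual information $I$ use natural logarithms.

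\section{Related Literature}

Most of the progress since \cite{wang} concerns sample complexity. Jin and Sidford removed the factor $\tau^2$ \cite{js20} and proved the lower bound $\Omega(SAt/\epsilon^2)$ for MDP with unrestricted stationary distributions \cite{js21}. Wang, Blanchet and Glynn \cite{wbg} matched this bound. Zurek and Chen \cite{zc} replaced $t$ by the span of the optimal bias, and Chen, Lu and Zhang \cite{clz} recently attained the same rate with a model-free method. Theorem \ref{thm-sample} uses the standard testing argument of this literature. Its new feature is that the instances are almost uniform under all policies.

The closest work on run time is that of Chen and Wang \cite{cw}. For discounted MDP stored as binary trees or cumulative sums, they proved that time $\Omega(\gamma SA/((1-\gamma)\epsilon))$ is necessary, as long as this is below the input size. They conjectured a close connection between run time and sample complexity. The upper bound of Sidford et al.\ \cite{swwyy} is $\tO(SA/((1-\gamma)^3\epsilon^2))$ for $\epsilon<1$. To our knowledge this gap had not been narrowed. The instances in \cite{cw} hide a single misplaced entry, which a list of the nonzero entries would expose. Our bound applies to all row encodings and closes the gap. Table 1 compares the results.

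\begin{table}[htbp]
\centering{\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|}
\hline
Setting & Access & Bound, divided by $SA$ & Reference\\ \hline
$\tau$-stationary, $t$-mixing & samples or trees & $\tO(\tau^2t^2/\epsilon^2)$ & \cite{wang}\\ \hline
$t$-mixing & samples & $\tilde\Theta(t/\epsilon^2)$ & \cite{js21,wbg,zc}\\ \hline
Discounted & trees, cumulative sums & $\Omega(\gamma(1-\gamma)^{-1}\epsilon^{-1})$ & \cite{cw}\\ \hline
Discounted & samples or trees & $\tO((1-\gamma)^{-3}\epsilon^{-2})$ & \cite{swwyy}\\ \hline
Discounted & any row-wise structure & $\tilde\Omega(\min\{S,(1-\gamma)^{-3}\epsilon^{-2}\})$ & Corollary \ref{cor-disc}\\ \hline
$\tau$-stationary, $t$-mixing & best row-wise structure & $\tilde\Theta(\min\{S,\Gamma/\epsilon^2\})$ & Theorem \ref{thm-overall}\\ \hline
$\tau$-stationary, $t$-mixing & samples & $\tilde\Theta(t/\epsilon^2)$ & Theorem \ref{thm-overall}\\ \hline
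\end{tabular}}
\caption{Number of accesses to the input needed to find an $\epsilon$-optimal policy.}
\end{table}

Our lower bound uses communication complexity. Treating memory accesses as messages is standard \cite{mnsw}, and letting one party simulate all rows but one is the symmetrization idea of \cite{pvz}. The resulting two-party problem combines Gap-Hamming \cite{cr} with set disjointness. Woodruff and Zhang \cite{wz} proved a bound of the same order for a closely related combination. We need a version for strings of any length with fixed marginals, and we prove it directly in Lemma \ref{lem-comm}. The proof joins the data processing method of Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps} to the cut-and-paste idea of \cite{bjks}, with a conditioning trick from \cite{bbcr}.

Our algorithm uses Indyk's sketch \cite{indyk} to sample from the difference of two rows, in the spirit of $\ell_1$-sampling \cite{mw}. The Dirichlet-form analysis of temporal differences is in the spirit of \cite{lo}, and controlling policy improvement by a ratio of state distributions goes back to \cite{kl}.

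\section{Ergodic MDP, Data Structures, and Probes}

For a stationary policy $\pi$, possibly randomized, let $P^\pi$ be its transition matrix and $r^\pi$ its vector of expected rewards. We adopt the two assumptions of \cite{wang}, with a real number $\tau>1$ and an integer $t\ge1$.

\begin{assumption}[$\tau$-Stationarity]\label{as-tau}
Each $P^\pi$ is ergodic, and its stationary distribution satisfies $\tau^{-1/2}\le S\nu^\pi_i\le\tau^{1/2}$ for all $i$.
\end{assumption}

\begin{assumption}[$t$-Mixing]\label{as-mix}
For all $\pi$ and $i$, we have $\|(P^\pi)^t(i,\cdot)-\nu^\pi\|_{TV}\le1/4$.
\end{assumption}

We have $\bar v^\pi=(\nu^\pi)^\top r^\pi$, and some deterministic policy is optimal. Assumption \ref{as-mix} implies the first bound below \cite[Section 4.5]{lp}. The other two relations follow for the vector $h^\pi=\sum_{s\ge0}((P^\pi)^sr^\pi-\bar v^\pi\be)$:
\begin{equation}\label{eq-mix}
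\|(P^\pi)^s(i,\cdot)-\nu^\pi\|_{TV}\le2^{-\lfloor s/t\rfloor},\qquad (I-P^\pi)h^\pi=r^\pi-\bar v^\pi\be,\qquad\|h^\pi\|_\infty\le2t.
\end{equation}

All algorithms are given the parameters and the expected rewards $r_{ia}=\sum_jp_{ij}(a)r_{ij}(a)$. This is enough when $\epsilon\ge\eta$. Indeed, if $\pi$ maximizes $r_{ia}$ at every state and $\pi^*$ is optimal, then $\bar v^*\le(\nu^{\pi^*})^\top r^\pi\le\tau\bar v^\pi$, so $\bar v^*-\bar v^\pi\le\eta$.

\paragraph{Row-Wise Data Structures}
The {\it row} of $(i,a)$ is the list $(p_{ij}(a),r_{ij}(a))_{j\in\cS}$. A {\it row-wise data structure} with word size $w$ stores, for each $(i,a)$, a table of at most $2^w$ words of $w$ bits. The table is an arbitrary function of $(i,a)$, its row, the parameters, and a random seed. The seed is independent of the MDP and is shared by all rows and by the algorithm. Arrays, sorted lists, cumulative sums, binary trees, alias tables, hash tables and sketches of the rows all qualify, alone or together. A {\it probe} reads one word. The number of probes is a lower bound on the run time.

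In the {\it sampling model}, the algorithm instead names a pair $(i,a)$ and receives an independent transition from that row. A {\it query} is a probe or a sample, according to the model. An algorithm {\it succeeds with $T$ queries} if, on every MDP that satisfies Assumptions \ref{as-tau} and \ref{as-mix}, it makes at most $T$ adaptive queries and returns an $\epsilon$-optimal policy with probability at least $2/3$.

For upper bounds on probes and run time, we take $w=\Theta(\log(SAt/\epsilon))$ and assume that the numbers in each row are fractions over a common denominator of $\cO(w)$ bits. The instances used in Theorem \ref{thm-lower} have this form. Arithmetic operations and coin flips have unit cost, as in \cite{wang}.

\section{Hard Instances and Lower Bounds}

In this section we first construct a family of MDP in which a good policy must find a marked action at most states. We then show that the marked actions are hard to find in either model.

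\subsection{A Family of Nearly Uniform MDP}\label{sec-family}

Let $S\ge100$, $n=\lfloor S/3\rfloor$ and $m=S-2n$, so that $n\ge0.326S$ and $S/3\le m\le1.07n$. The states are a set $\cC$ of $m$ {\it controlled} states and the pairs in $\{1,\dots,n\}\times\{0,1\}$. A string $y\in\{0,1\}^n$ with at least $n/5$ ones splits the pairs into the {\it good} set $\cG=\{(k,1):y_k=1\}$ and its complement $\cB$. Transitions from good states earn $1$, and all other transitions earn $0$.

Fix $\beta\in(0,3/4]$, $z\in[0,1]$ and $\lambda,\Delta>0$ such that
\begin{equation}\label{eq-par}
\lambda\le\frac{\eta}{100},\qquad\lambda z\le\frac\beta4,\qquad\xi:=\frac{\lambda\Delta}\beta\le\frac\eta{1000}.
\end{equation}
Each $(i,a)\in\cC\times\cA$ has a label $\theta_{ia}\in\{0,1\}$. At each state at most one action is {\it marked}, meaning that it has label $1$. Each $(i,a)$ also has a distribution $\phi_{ia}$ on $\cG\cup\cB$ with
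\begin{equation}\label{eq-phi}
\max_j\phi_{ia}(j)\le\frac1n,\qquad|\phi_{ia}(\cG)-z-\theta_{ia}\Delta|\le\frac\Delta{100}.
\end{equation}
Put $q_\cG=\lambda zm/|\cG|$ and $q_\cB=\lambda(1-z)m/|\cB|$. The transition probabilities are
\begin{equation}\label{eq-rows}
p_{i\cdot}(a)=\begin{cases}
\beta u_\cS+\lambda\phi_{ia}+(1-\beta-\lambda)u_\cC,& i\in\cC,\\
\beta u_\cS+q_\cK u_\cC+(1-\beta-q_\cK)u_\cK,& i\in\cK,\quad\cK\in\{\cG,\cB\}.
\end{cases}
\end{equation}
They are nonnegative because $q_\cG\le6\lambda z$ and $q_\cB\le2\lambda$. For a policy that chooses $a$ at $i$ with probability $\pi_{ia}$, define
$$\loss(\pi)=\frac1m\sum_{i\in\cC}\sum_{a\in\cA}\theta_{ia}(1-\pi_{ia})\in[0,1].$$

\begin{lemma}\label{lem-family}
This MDP satisfies Assumption \ref{as-tau}. It satisfies Assumption \ref{as-mix} if $\beta=3/(t+3)$. Every $(\xi/200)$-optimal policy has $\loss(\pi)\le0.1$.
\end{lemma}

\begin{proof}
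Every row dominates $\beta u_\cS$. So every policy is ergodic, and its distance to stationarity after $t$ steps is at most $(1-\beta)^t$. For $\beta=3/(t+3)$ this equals $(1+3/t)^{-t}\le1/4$.

Fix $\pi$, and consider the row vectors $x=(\nu^\pi(\cC),\nu^\pi(\cG),\nu^\pi(\cB))$ and $x^0=(m,|\cG|,|\cB|)/S$. Every row in \eqref{eq-rows} is constant on $\cC$, so $\nu^\pi$ is too. Let $\zeta=\frac1m\sum_{i,a}\pi_{ia}\phi_{ia}(\cG)-z$ and
$$Q=\begin{pmatrix}1-\beta-\lambda&\lambda z&\lambda(1-z)\\ q_\cG&1-\beta-q_\cG&0\\ q_\cB&0&1-\beta-q_\cB\end{pmatrix}.$$
Stationarity gives $x=\beta x^0+xQ+\lambda\zeta x_\cC(0,1,-1)$. The choice of $q_\cG,q_\cB$ gives $x^0=\beta x^0+x^0Q$. Therefore
\begin{equation}\label{eq-shift}
x-x^0=\lambda\zeta x_\cC\,(0,1,-1)(I-Q)^{-1}.
\end{equation}
The entries of $(I-Q)^{-1}$ lie in $[0,1/\beta]$, and $|\zeta|\le1.01\Delta$. Hence $\|x-x^0\|_\infty\le1.01\xi$. All entries of $x^0$ are at least $0.065$, so the mean of $S\nu^\pi_j$ over each of the three sets is within $16\xi$ of $1$. Inside $\cG$ or $\cB$, the only nonconstant inflow comes from the $\phi_{ia}$, and it lies in $[0,\lambda/n]$. It follows that $|S\nu^\pi_j-1|\le16\xi+4\lambda\le\eta/2$ for all $j$. This proves Assumption \ref{as-tau}, since $\tau^{-1/2}\le1-\eta/2$ and $\tau^{1/2}\ge1+\eta/2$.

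By \eqref{eq-shift} we have $\bar v^\pi=x_\cG=x^0_\cG+\lambda\zeta x_\cC(f_\cG-f_\cB)$, where $f\ge0$ is the second column of $(I-Q)^{-1}$. This column does not depend on $\pi$, and it solves
$$(\beta+q_\cB)f_\cB=q_\cB f_\cC,\qquad(\beta+\lambda)f_\cC=\lambda zf_\cG+\lambda(1-z)f_\cB,\qquad(\beta+q_\cG)f_\cG=1+q_\cG f_\cC.$$
The first equation gives $f_\cB\le f_\cC$. The second then gives $(\beta+\lambda z)f_\cC\le\lambda zf_\cG$, so $f_\cC\le f_\cG/5$. The third gives $f_\cG\ge1/(2.5\beta)$. Thus $f_\cG-f_\cB\ge0.32/\beta$.

Finally, $x^0_\cC\ge1/3$ implies $|x_\cC/x^0_\cC-1|\le0.01$. Together with \eqref{eq-phi}, this shows that $\zeta x_\cC/(\Delta x^0_\cC)$ is within $0.021$ of $\frac1m\sum_{i,a}\theta_{ia}\pi_{ia}$. Compare $\pi$ with a policy that takes every marked action. If $\loss(\pi)>0.1$, we obtain
$$\bar v^*-\bar v^\pi\ge\lambda\Delta\cdot\frac13\cdot\frac{0.32}\beta\,(0.1-0.042)>\frac\xi{200}.\qedhere$$
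\end{proof}

\subsection{From One Row to All Rows}

From now on $\xi=200\epsilon$, and the labels are random. Independently for each $i\in\cC$, no action is marked with probability $1/10$, and otherwise a uniformly random action is marked. The MDP is drawn from the family above according to some conditional law given the labels. Let $\bP_{ia}$ denote probability given that $a$ is marked at $i$, and let $\bP_{i\emptyset}$ denote probability given that no action is marked at $i$.

Run an algorithm on this MDP. Let $T_{ia}$ be its number of queries to the row $(i,a)$, and draw an action $\hat a_i$ from its output policy $\hat\pi$ at each $i$. For an integer $L\ge0$, define the event
$$E_{ia}=\{T_{ia}>L\}\cup\{\hat a_i=a\}.$$
This event can be decided with only $L$ queries to that row.

\begin{lemma}\label{lem-count}
Suppose that the algorithm makes at most $T$ queries and is $\epsilon$-optimal with probability at least $2/3$. If $A\ge2$ and $\bP_{ia}(E_{ia})\le\bP_{i\emptyset}(E_{ia})+0.02$ for all $(i,a)\in\cC\times\cA$, then $T\ge mA(L+1)/1000$.
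\end{lemma}

\begin{proof}
Suppose that $T$ is smaller. Markov's inequality gives $\bP_{i\emptyset}(T_{ia}>L)\le10\,\E[T_{ia}]/(L+1)$. Therefore
$$\frac1{mA}\sum_{i,a}\bP_{ia}(\hat a_i=a)\le\frac{10T}{mA(L+1)}+\frac1A+0.02\le0.53,$$
and so $\E[\loss(\hat\pi)]\ge0.9\cdot0.47=0.423$. But Lemma \ref{lem-family} gives $\E[\loss(\hat\pi)]\le\frac23\cdot0.1+\frac13=0.4$.
\end{proof}

\subsection{Run-Time Lower Bound}

The encoder of a controlled row does not know the good set, and the algorithm does not know the row. We show that they cannot cheaply estimate how much the two overlap. For $\alpha\in(0,1/2]$ and $\rho\in[0,1/2]$, let $\mu_\rho$ be the law of a pair of bits that has one of three types:
\begin{itemize}
\item[($\mathsf a$)] with probability $(1-\alpha)/2$, the first bit is uniform and the second is $0$;
\item[($\mathsf b$)] with probability $(1-\alpha)/2$, the first bit is $0$ and the second is uniform;
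\item[($\mathsf c$)] with probability $\alpha$, both bits are uniform and they agree with probability $(1+\rho)/2$.
\end{itemize}
Each bit equals $1$ with probability $(1+\alpha)/4$, whatever $\rho$ is. Both equal $1$ with probability $\alpha(1+\rho)/4$. The next lemma is proved in Appendix \ref{app-comm}.

\begin{lemma}[Detecting a Sparse Correlation]\label{lem-comm}
Alice holds $X\in\{0,1\}^n$ and Bob holds $Y\in\{0,1\}^n$. Using public and private coins, they exchange $\ell$ bits, the last of which is the output. The probabilities of output $1$ under $(X,Y)\sim\mu_\rho^{\otimes n}$ and under $(X,Y)\sim\mu_0^{\otimes n}$ differ by at most $\sqrt{32\alpha\rho^2\ell}$.
\end{lemma}

\begin{theorem}[\bf Lower Bound for All Row-Wise Data Structures]\label{thm-lower}
There is an absolute constant $c>0$ with the following property. Let $S\ge1/c$, $A\ge2$, $t\ge1$, $\tau>1$ and $0<\epsilon\le c\eta$. If an algorithm succeeds with $T$ probes to a row-wise data structure of word size $w$, then
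$$T\ge c\cdot\frac{SA}w\cdot\min\left\{S,\frac\Gamma{\epsilon^2}\right\}.$$
\end{theorem}

\begin{proof}
{\it Parameters.} Let $\beta=3/(t+3)$. For $\lambda>0$, put
$$\alpha=\min\left\{\frac12,\frac\beta\lambda\right\},\quad\rho=\frac{4\xi\beta}{\lambda\alpha},\quad z=\frac\alpha4,\quad\Delta=\frac{\alpha\rho}4,\quad R=\frac1{\alpha\rho^2}=\frac1{16\xi^2}\min\left\{\frac\lambda\beta,\frac{\lambda^2}{2\beta^2}\right\}.$$
Let $\lambda$ be the largest power of $1/2$ for which $\lambda\le\eta/100$ and $R\le10^{-8}n$. Doubling $\lambda$ multiplies $R$ by at most $4$. So either $\lambda>\eta/200$ or $R>10^{-8}n/4$, and in both cases
\begin{equation}\label{eq-R}
R=\Omega\left(\min\left\{S,\ \frac{\eta}{\beta\epsilon^2},\ \frac{\eta^2}{\beta^2\epsilon^2}\right\}\right).
\end{equation}
The last two terms are at least $\eta^2/\epsilon^2$. If $c$ is small enough, then $R\ge10^7$ and \eqref{eq-par} holds. Also $\rho\le1/2$, because $\rho=\sqrt{2/R}$ if $\alpha=1/2$ and $\rho=4\xi$ otherwise.

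{\it The random MDP.} Independently of the labels, draw $Y$ with $n$ independent Bernoulli$((1+\alpha)/4)$ entries. Given $Y$ and the labels, draw strings $X^{ia}$ independently so that $(X^{ia},Y)\sim\mu_{\theta_{ia}\rho}^{\otimes n}$. Call $(i,a)$ {\it regular} if $Y$ has at least $n/5$ ones and
$$\left|\tfrac1nY^\top X^{ia}-z-\theta_{ia}\Delta\right|\le\Delta/100.$$
By Chebyshev's inequality, given any labels, $(i,a)$ is irregular with probability at most
$$\frac{100}n+\frac{\alpha/(2n)}{(\alpha\rho/400)^2}=\frac{100+8\cdot10^4R}{n}\le0.001.$$
Let $y=Y$ if $Y$ has at least $n/5$ ones, and $y=\be$ otherwise. Let $x^{ia}=X^{ia}$ if $(i,a)$ is regular. Otherwise let $x^{ia}$ be the lexicographically first string with $y^\top x^{ia}=\lfloor n(z+\theta_{ia}\Delta)\rfloor$, which exists because $z+\Delta\le3/16<1/5$. Take $\phi_{ia}$ uniform on the $n$ states $(k,x^{ia}_k)$. Then $\phi_{ia}(\cG)=y^\top x^{ia}/n$. Since $n\Delta/100\ge n/(400R)\ge1$, condition \eqref{eq-phi} always holds. By Lemma \ref{lem-family}, the MDP always satisfies both assumptions. Since $\lambda\ge16\xi^2\beta$, each row has a common denominator of $\cO(\log(St/\epsilon))$ bits.

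{\it A protocol.} Fix $(i,a)\in\cC\times\cA$ and let $L=\lfloor R/(10^7w)\rfloor$. Alice holds $X$, Bob holds $Y$, and the seed is public. Alice builds the table of $(i,a)$ as if $x^{ia}=X$. She can do this alone, because by \eqref{eq-rows} that row depends only on $x^{ia}$ and its rewards are zero. Bob draws the labels of the other states and leaves the other actions of $i$ unmarked. He draws the other strings given $Y$, and builds all other tables and the rewards. He then runs the algorithm. For each of its first $L$ probes to $(i,a)$, he sends the address and Alice returns the word. At the end, or at the next probe to $(i,a)$, he announces whether $E_{ia}$ occurred. With padding, this takes $2wL+1\le3\cdot10^{-7}R$ bits.

If $(X,Y)\sim\mu_\rho^{\otimes n}$, the simulation agrees with the experiment $\bP_{ia}$ unless $(i,a)$ is irregular. The same holds for $\mu_0^{\otimes n}$ and $\bP_{i\emptyset}$. Lemma \ref{lem-comm} gives
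$$\bP_{ia}(E_{ia})-\bP_{i\emptyset}(E_{ia})\le\sqrt{32\cdot3\cdot10^{-7}}+0.002<0.02.$$
By Lemma \ref{lem-count}, $T\ge mAR/(10^{10}w)$. The result follows from \eqref{eq-R} and $1/\beta\ge t/3$.
\end{proof}

The same instances apply to discounted MDP, whose value vectors we denote by $V^\pi$.

\begin{corollary}[\bf Discounted MDP]\label{cor-disc}
Let $\gamma\in[1/4,1)$, $S\ge1/c$, $A\ge2$ and $0<\epsilon\le c/(1-\gamma)$, for a small absolute constant $c$. With any row-wise data structure, finding a policy with $\|V^*-V^\pi\|_\infty\le\epsilon$ with probability $2/3$ takes
$$\Omega\left(\frac{SA}w\min\left\{S,\frac1{(1-\gamma)^3\epsilon^2}\right\}\right)$$
probes in the worst case.
\end{corollary}

\begin{proof}
Use the instances of Theorem \ref{thm-lower} with $\eta=1/2$, $\beta=1-\gamma$ and accuracy $\beta\epsilon$. The value $3/(t+3)$ was used only to check Assumption \ref{as-mix} and to rewrite \eqref{eq-R}. Replace each row $p$ by $(p-\beta u_\cS)/\gamma$. This is a row-wise operation, and the resulting discounted MDP has $\beta\avg(V^\pi)=\bar v^\pi$. So an $\epsilon$-optimal discounted policy is $\beta\epsilon$-optimal for the average reward. Now apply $T\ge mAR/(10^{10}w)$ and \eqref{eq-R}.
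\end{proof}

\subsection{Sample Complexity Lower Bound}

\begin{theorem}[\bf Small $\tau$ Does Not Save Samples]\label{thm-sample}
For the parameters allowed in Theorem \ref{thm-lower}, an algorithm that succeeds with $T$ samples has $T=\Omega(SAt/\epsilon^2)$.
\end{theorem}

\begin{proof}
Take $\beta=3/(t+3)$, $y=\be$, $\lambda=\eta/100$, $z=0$ and $\Delta=\xi\beta/\lambda\le0.1$. Let $\phi_{ia}=\theta_{ia}\Delta u_\cG+(1-\theta_{ia}\Delta)u_\cB$. Then \eqref{eq-par} and \eqref{eq-phi} hold. A marked row and an unmarked row differ by $\xi\beta/n$ in $2n$ entries, and all entries are at least $\beta/S$. Bounding $\KL$ by the $\chi^2$ divergence shows that their divergence is at most $2\xi^2\beta S/n\le7\xi^2\beta$.

The event $E_{ia}$ is a function of the first $L$ samples from row $(i,a)$ and of independent data that have the same law under $\bP_{ia}$ and $\bP_{i\emptyset}$. For $L=\lfloor10^{-4}/(\xi^2\beta)\rfloor$, Pinsker's inequality bounds the difference of its two probabilities by $\sqrt{3.5\cdot10^{-4}}<0.02$. Apply Lemma \ref{lem-count}.
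\end{proof}

\section{A Matching Algorithm and Its Run Time}

Theorem \ref{thm-lower} is weaker than Theorem \ref{thm-sample} when $\tau$ is close to $1$. In this section we show that the gap is real. Until Theorem \ref{thm-overall} we assume that $\tau\le2$ and $\epsilon\le\eta$. Then $\avg(x)$ and $(\nu^\pi)^\top x$ are within a factor $\sqrt2$ for $x\ge0$, and any two policies satisfy $|\nu^\sigma-\nu^\pi|\le2\eta\nu^\pi$ entrywise. For a deterministic policy $\pi$ we write
$$\nu=\nu^\pi,\qquad\cL=I-P^\pi,\qquad D_{ia}=p_{i\cdot}(a)-p_{i\cdot}(\pi(i)).$$

\subsection{Sampling the Difference of Two Rows}

Store each row in a binary tree of depth $\ell=\lceil\log_2S\rceil$ whose leaves are the states. A node with leaf set $J$ holds $\sum_{j\in J}p_{ij}(a)$, which allows transitions to be sampled. It also holds the vector $\sum_{j\in J}p_{ij}(a)c_j$. The vectors $c_1,\dots,c_S\in\mathbb R^k$ form the seed and have independent standard Cauchy entries.

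We use the following result of Indyk \cite{indyk}. For a suitable $k=\cO(\zeta^{-2}\log(1/\delta))$ and any fixed $x$, the median absolute coordinate of $\sum_jx_jc_j$ lies in $(1\pm\zeta)\|x\|_1$ with probability at least $1-\delta$. Take $\zeta=1/(8\ell)$ and round the entries of the $c_j$ to multiples of $\zeta$, which adds an error of at most $\zeta\|x\|_1$. Truncate them at $\pm200Sk$, which has no effect with probability at least $0.995$.

By a union bound with $k=\tO(1)$, the seed is {\it accurate} with probability at least $0.99$. This means that for every $i,a,b$ and every node $J$, the difference of the two stored vectors estimates $\sum_{j\in J}|p_{ij}(a)-p_{ij}(b)|$ within a factor $1\pm\frac1{4\ell}$. Each table has $\tO(S)$ words and is built in time $\tO(S)$.

Suppose that the seed is accurate. The root tells us whether $D_{ia}=0$. If it is not, we descend the tree and choose each child with probability proportional to its estimate. In time $\tO(1)$ we obtain a state $j$, the entry $D_{ia}(j)$, and the exact probability $q(j)$ of having reached $j$. Moreover,
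\begin{equation}\label{eq-q}
q(j)\ge\left(1-\frac1{2\ell}\right)^\ell\frac{|D_{ia}(j)|}{\|D_{ia}\|_1}\ge\frac{|D_{ia}(j)|}{2\|D_{ia}\|_1}\qquad\text{for all }j.
\end{equation}
Algorithm \ref{alg} uses this sampler inside policy iteration. Its constant $C$ is a large absolute constant.

\begin{algorithm}[h!]
\caption{Policy Iteration with Sampled Differences}\label{alg}
\begin{algorithmic}[1]
\State Set $N=\lceil Ct\eta^2/\epsilon^2\rceil$ and $N'=\lceil C\Gamma/\epsilon^2\rceil$. Let $\pi$ be any deterministic policy.
\For{$\lceil\log_2(10/\epsilon)\rceil$ rounds}
\State\label{s-start} $h^0\leftarrow0$
\For{$k=0,\dots,N-1$ and all $i\in\cS$}
\State Sample $j\sim P^\pi(i,\cdot)$ and set $h^{k+1}_i\leftarrow\frac12(h^k_i+r^\pi_i+h^k_j)$
\EndFor
\State $\bar h\leftarrow\frac1N\sum_{k<N}h^k$
\State\label{s-end} $h\leftarrow\bar h-\avg(\bar h)\be$, with entries clipped to $[-6t,6t]$
\For{all $(i,a)$}
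\State\label{s-est} Let $W_{ia}$ be the median of $\lceil C\log(SA/\epsilon)\rceil$ averages, each of $N'$ independent
\Statex \hspace{4.2em} copies of $D_{ia}(j)(h_j-h_i)/q(j)$ with $j\sim q$. If $D_{ia}=0$, let $W_{ia}=0$.
\EndFor
\State $\pi(i)\leftarrow\mathrm{argmax}_a\,(r_{ia}+W_{ia})$ for all $i$
\EndFor
\State {\bf Output:} $\pi$
\end{algorithmic}
\end{algorithm}

\subsection{Run Time for Achieving $\epsilon$-Optimal Policies}

Assumption \ref{as-tau} holds for all policies, including those that try to violate it. This forces the rows of a state to be close to one another. Let $d_i=\sum_j(\max_ap_{ij}(a)-\min_ap_{ij}(a))$, so that $\|D_{ia}\|_1\le d_i$.

\begin{lemma}\label{lem-struct}
For every deterministic $\pi$ and every $x\in\mathbb R^S$:
\begin{enumerate}
\item[(a)] $\avg(d)\le3\eta$;
\item[(b)] $\frac1S\sum_i\max_a|D_{ia}^\top x|\le6\eta\|\cL x\|_{1,\nu}$;
\item[(c)] $\frac1S\sum_i\max_a\sum_jp_{ij}(a)(x_j-x_i)^2\le18\|x\|_\infty\|\cL x\|_{1,\nu}$.
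\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $j$ and let the policy $\sigma$ maximize $p_{ij}(a)$ at every $i$. Then $\nu^\sigma_j=\sum_i\nu^\sigma_i\max_ap_{ij}(a)$, so Assumption \ref{as-tau} gives $\sum_i\max_ap_{ij}(a)\le\tau$. Likewise $\sum_i\min_ap_{ij}(a)\ge1/\tau$. Averaging over $j$ gives $\avg(d)\le\tau-1/\tau\le3\eta$.

(b) Let $\sigma$ maximize $D_{ia}^\top x$ at every $i$. The maxima are nonnegative, and
$$\sum_i\nu^\sigma_i\max_aD_{ia}^\top x=(\nu^\sigma)^\top(P^\sigma-P^\pi)x=(\nu^\sigma-\nu)^\top\cL x\le2\eta\|\cL x\|_{1,\nu}.$$
Add the same bound for $-x$, and pass to uniform weights at the cost of $\sqrt2$.

(c) Let $\sigma$ attain the maxima. By stationarity of $\nu^\sigma$, the left side is at most
$$\sqrt2\sum_{i,j}\nu^\sigma_iP^\sigma_{ij}(x_j-x_i)^2=2\sqrt2\sum_i\nu^\sigma_ix_i(x-P^\sigma x)_i\le4\|x\|_\infty\avg(|x-P^\sigma x|).$$
By (b), the last average is at most $(\sqrt2+6\eta)\|\cL x\|_{1,\nu}$, and $\eta\le1/2$.
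\end{proof}

By part (b), we only need $h$ to have a residual of order $\epsilon/\eta$. The next lemma, proved in Appendix \ref{app-eval}, provides this.

\begin{lemma}[Policy Evaluation with Small Residual]\label{lem-eval}
If $N\ge t$, Steps \ref{s-start}--\ref{s-end} produce $h$ with $\E\|\cL(h-h^\pi)\|_{1,\nu}\le1000\sqrt{t/N}$.
\end{lemma}

\begin{theorem}[\bf Run Time Below the Sample Complexity]\label{thm-upper}
Let Assumptions \ref{as-tau} and \ref{as-mix} hold with $\tau\le2$, and let $0<\epsilon\le\eta$. Algorithm \ref{alg} returns an $\epsilon$-optimal policy with probability at least $2/3$. Its run time, including all arithmetic, is $\tO(SA\Gamma/\epsilon^2)$.
\end{theorem}

\begin{proof}
A round takes time $\tO(SN+SAN')$. Since $\epsilon^2\le t\eta^2\le\Gamma$, the run time is as claimed. Also $N\ge t$.

Fix an accurate seed. Consider a round that starts from $\pi$ and ends with $\pi'$, and let $\delta=\|\cL(h-h^\pi)\|_{1,\nu}$. Given $h$, each variable in Step \ref{s-est} has mean $D_{ia}^\top h$, because $D_{ia}^\top\be=0$. By \eqref{eq-q}, its second moment is at most $2d_iV_i$, where
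$$V_i=\max_a\sum_j|D_{ia}(j)|(h_j-h_i)^2.$$
We bound $V$ in two ways. First, $V_i\le(12t)^2d_i$, so $\avg(V)\le432\eta t^2$. Second, $|D_{ia}(j)|\le p_{ij}(a)+p_{ij}(\pi(i))$ and $\|\cL h\|_{1,\nu}\le1+\delta$, so Lemma \ref{lem-struct}(c) gives $\avg(V)\le216t(1+\delta)$. Hence
$$\avg(d)\avg(V)\le1296\,\Gamma(1+\delta).$$
By Chebyshev's inequality, each average in Step \ref{s-est} is within $2\sqrt{2d_iV_i/N'}$ of $D_{ia}^\top h$ with probability at least $3/4$. By Hoeffding's inequality, all the medians satisfy this bound, except with probability $\epsilon/100$. Let $e_i=\max_a|W_{ia}-D_{ia}^\top h^\pi|$. Outside the exceptional event, Lemma \ref{lem-struct}(b) and the Cauchy-Schwarz inequality give
$$\avg(e)\le6\eta\delta+102\sqrt{\Gamma(1+\delta)/N'}.$$
By Lemma \ref{lem-eval}, $\E\delta\le1000\epsilon/(\eta\sqrt C)$. So the right side has expectation at most $\epsilon/100$ when $C$ is large.

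Let $G_{ia}=r_{ia}-r^\pi_i+D_{ia}^\top h^\pi$ and $U_i=\max_aG_{ia}\ge0$. By \eqref{eq-mix}, every deterministic $\sigma$ satisfies $\bar v^\sigma-\bar v^\pi=\sum_i\nu^\sigma_iG_{i\sigma(i)}$. Applying this to an optimal policy and to $\pi'$ gives
$$\bar v^*-\bar v^\pi\le\tau(\nu^{\pi'})^\top U,\qquad\bar v^{\pi'}-\bar v^\pi\ge(\nu^{\pi'})^\top(U-2e).$$
Therefore $\bar v^*-\bar v^{\pi'}\le\eta(\bar v^*-\bar v^\pi)+3\avg(e)$. The gap is at most $1$ on the exceptional event, so
$$\E[\bar v^*-\bar v^{\pi'}\mid\pi]\le\tfrac12(\bar v^*-\bar v^\pi)+0.04\epsilon.$$
After the last round the expected gap is at most $0.18\epsilon$. By Markov's inequality, the algorithm fails with probability at most $0.18+0.01$, where the second term accounts for the seed.
\end{proof}

\begin{theorem}[\bf Overall Complexity]\label{thm-overall}
For the parameters allowed in Theorem \ref{thm-lower}, and for word size $w=\Theta(\log(SAt/\epsilon))$, the least number of probes over all row-wise data structures and all algorithms is
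$$\tilde\Theta\left(SA\min\{S,\Gamma/\epsilon^2\}\right).$$
The least number of samples is $\tilde\Theta(SAt/\epsilon^2)$.
\end{theorem}

\begin{proof}
The lower bounds are Theorems \ref{thm-lower} and \ref{thm-sample}. Zurek and Chen \cite{zc} prove that, in a weakly communicating MDP whose optimal bias has span at most a given $H\ge1$, an $\epsilon$-optimal policy can be found with high probability from $\tO(SAH/\epsilon^2)$ samples, for every $\epsilon\le1$. By \eqref{eq-mix} we may take $H=4t$. This gives the upper bound on samples.

Reading the whole input takes $\cO(S^2A)$ probes. If $\tau\le2$, Theorem \ref{thm-upper} gives $\tO(SA\Gamma/\epsilon^2)$ probes. If $\tau>2$, then $\Gamma\ge t/4$, and it suffices to run the method of \cite{zc} on samples drawn from binary trees.
\end{proof}

\section{Summary}

We have determined, up to logarithmic factors, how much of an explicitly given ergodic MDP must be read under the best row-wise data structure. In the sublinear range, the factor $(\tau t)^2$ of Primal-Dual $\pi$ Learning can be lowered to $\min\{\eta t,(\eta t)^2\}$ and no further. For every fixed $\tau>1$ this agrees with the sample complexity, which confirms the connection conjectured in \cite{cw}. As $\tau$ approaches $1$, computation becomes strictly cheaper than learning.

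The lower bounds apply to total run time. The matching upper bound includes arithmetic when $\tau\le2$ and $\Gamma/\epsilon^2\le S$, and in the other cases we have counted only probes. We have not treated the window $c\eta<\epsilon<\eta$. It also remains open what can be gained by preprocessing the columns of the transition matrices as well as the rows.

\appendix

\section{Proof of Lemma \ref{lem-comm}: Communication Analysis}\label{app-comm}

We begin with a single pair of bits. Subscripts on $I$ indicate the type of the pair.

\begin{lemma}\label{lem-bit}
Let $U$ be generated from two bits $(x,y)$ by a finite channel of product form, $\bP(U=u\mid x,y)=F_u(x)G_u(y)$ with $F_u,G_u\ge0$. Then
$$I_{\mathsf c}(x;y)-I_{\mathsf c}(x;y\mid U)\le8\rho^2\big(I_{\mathsf a}(x;U)+I_{\mathsf b}(y;U)\big).$$
\end{lemma}

\begin{proof}
Write the bits $0,1$ as $-1,+1$. The channel becomes $\omega_u(1+f_ux)(1+g_uy)$ with $\omega_u\ge0$ and $f_u,g_u\in[-1,1]$. It sums to $1$ for all four inputs. So $\omega$ is a distribution, and $\E_\omega f=\E_\omega g=\E_\omega[fg]=0$.

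Under type $\mathsf c$ we have $\E[y\mid x]=\rho x$ and $\E[x\mid y]=\rho y$. Therefore
$$\bP(u\mid x)=\omega_u(1+f_ux)(1+\rho g_ux),\quad\bP(u\mid y)=\omega_u(1+\rho f_uy)(1+g_uy),\quad\bP(u)=\omega_u(1+\rho f_ug_u).$$
By the chain rule, the left side of the lemma equals
$$I_{\mathsf c}(x;U)+I_{\mathsf c}(y;U)-I_{\mathsf c}(x,y;U)=\E\log\frac{(1+\rho g_Ux)(1+\rho f_Uy)}{1+\rho f_Ug_U}.$$
The term $\E\log(1+\rho f_Ug_U)$ is the divergence of the law of $U$ from $\omega$, so it is nonnegative. Moreover, $\E[g_Ux]=\E_\omega[g(f+\rho g)]=\rho\E_\omega g^2$, and similarly $\E[f_Uy]=\rho\E_\omega f^2$. Using $\log(1+s)\le s$, we see that the left side is at most
$$\rho^2\,\E_\omega[f^2+g^2]=\rho^2\,\E_\omega(f-g)^2.$$

Under type $\mathsf a$, the output $u$ has probability $\omega_u(1-g_u)$, and the posterior mean of $x$ is $f_u$. Pinsker's inequality gives $I_{\mathsf a}(x;U)\ge\frac12\E_\omega[(1-g)f^2]$. In the same way, $I_{\mathsf b}(y;U)\ge\frac12\E_\omega[(1-f)g^2]$. It remains to check that
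$$(1-g)f^2+(1-f)g^2=(f-g)^2+fg(2-f-g)\ge\tfrac14(f-g)^2.$$
This is clear if $fg\ge0$. If $fg<0$, it follows from $|fg|\le(f-g)^2/4$ and $2-f-g\le3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-comm}]
By averaging over the coins, we may assume that the protocol is deterministic. Let $\Pi$ be its transcript. The inputs that produce a given transcript form a rectangle, that is, a product of a set of $X$ and a set of $Y$. Let $Z=(Z_1,\dots,Z_n)$ list the types of the coordinates. Let $K$ be the divergence of the law of $(Z,\Pi)$ at correlation $\rho$ from its law at correlation $0$. All mutual informations below are computed at correlation $\rho$.

Given $Z$, the law of $(X,Y)$ at correlation $0$ is the product of the marginals at correlation $\rho$. So the divergence between the two laws of $(Z,X,Y)$ is $I(X;Y\mid Z)$. By the chain rule, it equals $K$ plus the expected divergence between the two laws of $(X,Y)$ given $(Z,\Pi)$. A product law conditioned on a rectangle is again a product law, and the divergence from any product law is at least the mutual information. Hence
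$$K\le I(X;Y\mid Z)-I(X;Y\mid Z,\Pi).$$
Let $V_k=(X_{<k},Y_{>k},(Z_l)_{l\ne k})$ and $U_k=(V_k,\Pi)$. The chain rule gives
$$I(X;Y\mid Z,\Pi)=\sum_kI(X_k;Y\mid X_{<k},Z,\Pi)\ge\sum_kI(X_k;Y_k\mid U_k,Z_k).$$
Unless $Z_k=\mathsf c$, one of $X_k,Y_k$ is constant. Writing the value of $Z_k$ as a subscript, we obtain
\begin{equation}\label{eq-K}
K\le\alpha\sum_k\big(I_{\mathsf c}(X_k;Y_k)-I_{\mathsf c}(X_k;Y_k\mid U_k)\big).
\end{equation}

The triple $(X_k,Y_k,Z_k)$ is independent of all other coordinates. Given $V_k$, the remaining inputs $X_{>k}$ and $Y_{<k}$ are independent of each other. By the rectangle property, the channel from $(X_k,Y_k)$ to $U_k$ therefore has product form, and it does not depend on $Z_k$. So Lemma \ref{lem-bit} applies to each term of \eqref{eq-K}.

Since $V_k$ is independent of coordinate $k$, and $Y_k$ is constant under type $\mathsf a$,
$$\frac{1-\alpha}2\,I_{\mathsf a}(X_k;U_k)\le I(X_k;\Pi\mid X_{<k},Y_{\ge k},Z)\le I(X_k;\Pi\mid X_{<k},Y,Z).$$
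The second inequality holds because $Y_{<k}$ is independent of $X_k$ given $(X_{<k},Y_{\ge k},Z)$. The right sides sum to $I(X;\Pi\mid Y,Z)\le\ell$. Thus $\sum_kI_{\mathsf a}(X_k;U_k)\le4\ell$. Exchanging the players and reversing the order of the coordinates gives $\sum_kI_{\mathsf b}(Y_k;U_k)\le4\ell$. We conclude that $K\le64\alpha\rho^2\ell$, and Pinsker's inequality completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem-eval}: Residual Analysis}\label{app-eval}

Write $P=P^\pi$, $g=h^\pi$ and $\|\cdot\|=\|\cdot\|_{2,\nu}$. Define the Dirichlet form
$$\cE(x)=\sum_i\nu_ix_i(\cL x)_i=\frac12\sum_{i,j}\nu_iP_{ij}(x_j-x_i)^2.$$
Note that $\sum_i\nu_i\Var_{j\sim P(i,\cdot)}(x_j)\le2\cE(x)$. By \eqref{eq-mix}, we have $\|\cL g\|_\infty\le1$ and $\cE(g)\le2t$. Let $\bar\delta=\|\cL(\bar h-g)\|$. Since $43\sqrt{492}<1000$, Lemma \ref{lem-eval} follows from the next two lemmas.

\begin{lemma}
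If $N\ge t$, then $\E\bar\delta^2\le492\,t/N$.
\end{lemma}

\begin{proof}
Let $e^k=h^k-g-\frac k2\bar v^\pi\be$. If $j$ is the state sampled from $i$ at step $k$, then
$$2(e^{k+1}_i-e^k_i)=(e^k_j-e^k_i)+(g_j-(Pg)_i)=-(\cL e^k)_i+M^k_i,$$
where $M^k_i=h^k_j-(Ph^k)_i$ has conditional mean zero. Expanding the square and using $(a+b)^2\le\frac32a^2+3b^2$, we get
$$\E[\|e^{k+1}\|^2\mid e^k]\le\|e^k\|^2-\cE(e^k)+\tfrac14\big(3\cE(e^k)+12t\big)=\|e^k\|^2-\tfrac14\cE(e^k)+3t.$$
Since $\|e^0\|^2\le4t^2\le4tN$, summation gives
$$\E\|e^N\|^2+\frac14\sum_{k<N}\E\,\cE(e^k)\le7tN.$$
Also $\E\|M^k\|^2\le4\E\,\cE(e^k)+4\cE(g)$, so $\sum_{k<N}\E\|M^k\|^2\le120tN$. Summing the first display over $k$ gives
$$N\cL(\bar h-g)=\sum_{k<N}M^k-2e^N+2e^0.$$
The $M^k$ are martingale differences. Therefore $N^2\,\E\bar\delta^2\le3(120+28+16)tN$.
\end{proof}

\begin{lemma}
The clipped vector satisfies $\|\cL(h-g)\|_{1,\nu}\le43\bar\delta$.
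\end{lemma}

\begin{proof}
Let $x=\bar h-\avg(\bar h)\be$, and let $\cK=\{i:|x_i|>6t\}$ be the set of clipped states. We first show that $\nu(\cK)\le20\bar\delta$. We may assume that $\bar\delta\le1/20$.

The operator $P^s-\be\nu^\top$ has norm at most $2$ in $\|\cdot\|_{1,\nu}$. By \eqref{eq-mix}, it has norm at most $2\cdot2^{-\lfloor s/t\rfloor}$ in $\|\cdot\|_\infty$. By Schur's test, its norm in $\|\cdot\|$ is at most the geometric mean of these two bounds. These means sum over $s\ge0$ to at most $7t$. Let $e=x-g-(\nu^\top(x-g))\be$. Then $e=\sum_{s\ge0}(P^s-\be\nu^\top)\cL e$, so $\|e\|\le7t\bar\delta$, and $|\avg(e)|\le\sqrt2\|e\|\le t$. Since $x=g+e-\avg(g+e)\be$, we have $|x_i|\le5t+|e_i|$. Markov's inequality gives $\nu(\cK)\le49\bar\delta^2\le20\bar\delta$.

Now let $\psi_i=\max\{x_i-6t,0\}$. We have $(\cL\psi)_i\le(\cL x)_i$ where $x_i>6t$, and $(\cL\psi)_i\le0$ elsewhere. Since $\nu^\top\cL\psi=0$, the positive and negative parts of $\cL\psi$ have equal weight. Hence
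$$\|\cL\psi\|_{1,\nu}\le2\sum_{i:\,x_i>6t}\nu_i|(\cL x)_i|.$$
The same argument applies to $\psi'_i=\max\{-x_i-6t,0\}$. As $h=x-\psi+\psi'$ and $\|\cL g\|_\infty\le1$, we obtain
$$\|\cL(h-g)\|_{1,\nu}\le\bar\delta+2\sum_{i\in\cK}\nu_i|(\cL x)_i|\le\bar\delta+2(\nu(\cK)+\bar\delta)\le43\bar\delta.\qedhere$$
\end{proof}

\end{document}
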